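# STEIN ESTIMATION ON A PRESCRIBED REGION: MINIMAX ESTIMATORS BUILT FROM BOUNDED PIECES

Claude

*Autonomous unpublished manuscript*

*Key Words:* admissibility, Brown's theorem, parabolic index, propagation of smallness, shrinkage to a manifold.

## ABSTRACT

Takemura and Kuriki (1998) observed that shrinkage toward a general manifold is difficult because it must take place on bounded pieces of the sample space. We show that this defeats the unbiased estimator of risk but need not prevent minimaxity. Suppose a region has a fixed amount of volume near each vertex of a uniformly discrete network with bounded edges. If the parabolic index of the network exceeds two, the usual estimator of a normal mean can be dominated by changing it on that region only, even when every component of the region is bounded. This is impossible if the region stays near a recurrent network without long detours. Both statements extend to generalized Bayes estimators at bounded distance from the usual one. For a real analytic manifold periodic under a full lattice, domination by rescaling only the residual, in an arbitrarily thin tube, is possible if and only if the normals span at least three dimensions. Here the shrinkage factor may take both signs, and for the integer lattice it must.

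## 1. INTRODUCTION

Takemura and Kuriki (1998) constructed James-Stein type estimators which shrink toward a smooth non-convex cone $\mathcal M$. These estimators equal the observation $x$ outside a region where the projection $x_{\mathcal M}$ behaves well. The last section of their paper explains the obstacle to treating general manifolds. When $x_{\mathcal M}$ is held fixed, the residual $x-x_{\mathcal M}$ may be confined to a bounded set, and there they could find no minimax shrinkage. This raises a basic question about Stein's phenomenon. Where, and in which directions, must one be allowed to change $x$ in order to dominate it?

Let $x\sim N_p(\mu,I_p)$, and let $R(\mu,\delta)$ be the risk under squared error loss. We call an estimator $\delta_0$ *improvable on* a measurable set $D$ if it is dominated by some $\delta_0+g$ with $g=0$ outside $D$. By Stein (1956), $x$ is improvable on $R^p$ if and only if $p\ge3$.

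The standard way to dominate $x$, due to Stein (1981), is to solve

$$2\,\mathrm{div}\,g+\|g\|^2\le0. \tag{1.1}$$

Suppose $D$ consists of bounded pieces at positive distance from each other. Integrating (1.1) over a neighborhood of one piece removes the divergence and forces $g=0$. Nevertheless we prove that $x$ is improvable on many such sets. For $p\ge3$, arbitrarily small balls of equal radius around the points of an arbitrarily coarse full lattice are enough.

The deciding quantity is a large-scale dimension of $D$, the parabolic index of an approximating network. Theorem 2.1 shows that index greater than two suffices, provided $D$ has volume bounded below near each vertex. It also shows that transience is necessary, provided $D$ stays near the network and the network has no long detours. The theorem covers all generalized Bayes estimators with $\delta_0(x)-x$ bounded.

We then consider estimators of the form

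$$\hat\mu=x_{\mathcal M}+(1-\phi(x))(x-x_{\mathcal M}), \tag{1.2}$$

with $\phi$ real valued. We take $\mathcal M$ analytic and periodic under a full lattice, so that all residuals are uniformly bounded. Theorem 4.1 shows that (1.2) can dominate $x$ exactly when the normals of $\mathcal M$ span at least three dimensions. The codimension may be one.

The closest earlier result is that of Brown (1971). It says that a generalized Bayes estimator with $\delta_0(x)-x$ bounded is inadmissible if and only if an associated diffusion is transient. This is the case $D=R^p$; see Roshka (2026) for a recent geometric treatment. Parts (ii) and (iii) of Theorem 2.1 follow the ideas of Brown and of Eaton (1992). The main contribution is part (i), where a diffusion confined to $D$ may be unable to leave a single ball. That domination can escape the differential inequality is known for the positive-part estimator (Brown (1988), Shao and Strawderman (1994)).

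Our method is related to observability of the heat equation from thick sets (Egidi and Veselić (2018), Wang et al. (2019)), and we borrow the reduction to a line used by Kovrijkine (2001). Our regions need not be thick in $R^p$. To handle them we prove a one-sided continuation inequality which rests on the positivity of the prior.

Section 2 gives the general theory. Section 3 shows that transience alone is not sufficient, and finds the order of the widest gaps that can be crossed. Section 4 treats (1.2). Section 5 discusses what remains open.

## 2. IMPROVEMENT ON A PRESCRIBED REGION

Let $\gamma$ be the density of $N_p(0,I_p)$ and $\gamma_1$ its univariate version. We write $B(z,h)$ for a closed ball and $|E|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. They never depend on the variable prior $\lambda$ introduced below.

Fix a nonzero measure $\lambda_0$ whose marginal $m_0=\lambda_0*\gamma$ is everywhere finite, and let $\delta_0=x+\nabla\log m_0$.

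**Assumption 2.1** *There is a constant $K$ with $\|\nabla\log m_0\|\le K$ on $R^p$.*

Lebesgue measure gives $m_0=1$ and $\delta_0=x$. Under Assumption 2.1, $\delta_0$ has bounded risk, and the posterior under $\lambda_0$ satisfies

$$E_0[e^{y'(\mu-x)}\mid x]=e^{\|y\|^2/2}\frac{m_0(x+y)}{m_0(x)}\le e^{\|y\|^2/2+K\|y\|}. \tag{2.1}$$

Thus $\mu-x$ has Gaussian posterior tails, uniformly in $x$.

Let $\Pi(x)$ be a measurable field of orthogonal projections, and call $g$ *allowed* if $g=\Pi g$. Improvement on $D$ corresponds to $\Pi=1_DI_p$. Write

$$\Delta(\mu,g)=R(\mu,\delta_0)-R(\mu,\delta_0+g).$$

For a finite nonzero measure $\lambda$ put

$$m=\lambda*\gamma,\qquad u=m/m_0,\qquad I(\lambda)=\int\|\Pi\nabla\log u\|^2m\,dx.$$

The Bayes estimator for $\lambda$ is $\delta_0+\nabla\log u$. Hence, for allowed $g$,

$$\int\Delta(\mu,g)\,d\lambda=I(\lambda)-\int\|g-\Pi\nabla\log u\|^2m\,dx. \tag{2.2}$$

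The first lemma is a version of the conditions of Blyth (1951) and Stein (1955).

**Lemma 2.1** *(a) Let $w\ge0$. If $\int w\,d\lambda\le I(\lambda)$ for every finitely supported $\lambda$, then some allowed $g$ satisfies $\Delta(\mu,g)\ge w(\mu)$ for all $\mu$.*

*(b) If $I(\lambda_n)\to0$ for finite measures $\lambda_n\ge\nu$, where $\nu$ is a fixed nonzero measure, then no $\delta_0+g$ with $g$ allowed dominates $\delta_0$.*

**Proof** (a) On $L^2(\gamma)$ each $\Delta(\mu,\cdot)$ is concave. By Fatou's lemma it is upper semicontinuous, hence weakly so. The upper level sets of $\Delta(0,\cdot)$ are bounded. By weak compactness it suffices to satisfy the inequalities on each finite set $S$ containing $0$.

Consider the vectors $t\in R^S$ such that $t_\mu\le\Delta(\mu,g)$ on $S$ for some allowed $g$. They form a convex set, which is closed by the same compactness. If it does not contain $w|_S$, a separating functional has nonnegative coefficients. This functional is a measure $\lambda$ on $S$ with $\int w\,d\lambda>\sup_g\int\Delta\,d\lambda$. By (2.2) the supremum equals $I(\lambda)$, a contradiction.

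(b) If $\delta_0+g$ dominates $\delta_0$, then for all $\mu$

$$\Delta(\mu,g/2)=\tfrac12\Delta(\mu,g)+\tfrac14E_\mu\|g\|^2>0.$$

By (2.2), $0<\int\Delta(\mu,g/2)\,d\nu\le I(\lambda_n)$ for every $n$, a contradiction. Q.E.D.

We must therefore show that if $\nabla\log u$ is small on $D$, then $u$ cannot fall in the gaps of $D$. No corresponding upper bound can be expected, since remote prior mass can make $u$ rise steeply. The following lemma is one-sided for this reason.

**Lemma 2.2** *Restrict $m$ and $m_0$ to a line parametrized by arc length, and let $W=m'm_0-mm_0'=u'm_0^2$. There is $C=C(K)$ such that for every odd $n$*

$$W^{(n)}\ge-(C\sqrt n)^n\,m\,m_0.$$

**Proof** On the line, $m(t)=\int\gamma_1(t-a)\,d\nu(a)$ and $m_0(t)=\int\gamma_1(t-b)\,d\nu_0(b)$ for positive measures $\nu,\nu_0$. Thus

$$W(t)=\iint(a-b)\gamma_1(t-a)\gamma_1(t-b)\,d\nu\,d\nu_0.$$

Put $\xi=(a+b)/2-t$ and $\beta=b-t$, so that $a-b=2(\xi-\beta)$. The product of the two densities depends on $t$ only through $e^{-\xi^2}$. Differentiating $n$ times therefore multiplies the integrand by the Hermite polynomial $H_n(\xi)$. This polynomial has leading coefficient $2^n$, and all its zeros lie in $[-\sqrt{2n+1},\sqrt{2n+1}]$.

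Let $r=|\beta|+\sqrt{2n+1}$. If $|\xi|\ge r$, then $(\xi-\beta)H_n(\xi)\ge0$ because $n$ is odd. Otherwise $|2(\xi-\beta)H_n(\xi)|\le(4r)^{n+1}$. Since $r$ does not involve $a$,

$$W^{(n)}\ge-m\,m_0\,E_0[(4r)^{n+1}\mid x].$$

By (2.1) the expectation is at most $(C\sqrt n)^n$. Q.E.D.

We shall use two elementary facts. A closed subset of $[0,T]$ of measure at least $\vartheta T$ contains points $t_1<\dots<t_n$ with gaps at least $\vartheta T/n$. Lagrange interpolation at these points gives, for smooth $\psi$ and $t\in[0,T]$,

$$\psi(t)=\sum_i\psi(t_i)\ell_i(t)+\frac{\psi^{(n)}(\tau)}{n!}\prod_i(t-t_i),\qquad \sum_i|\ell_i(t)|\le\frac{(2n/\vartheta)^{n-1}}{(n-1)!}\le A^n. \tag{2.3}$$

Here $A=2e/\vartheta$, and $\tau$ lies in the smallest interval containing $t$ and the $t_i$.

Next, let $0<\alpha<1$ and $\Lambda=A^{1/(1-\alpha)}$. For $0<\eta<1$, the least positive odd $n$ with $\Lambda^{-n}\le\eta$ satisfies

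$$\eta A^n+\Lambda^{-n}\le2A^2\eta^\alpha. \tag{2.4}$$

**Lemma 2.3** *Let $s>2$ and $0<\theta\le1$. There is $C=C(p,K,s,\theta)$ with the following property. If $h\ge1$, $E\subset B(z,h)$ and $|E|\ge\theta|B(z,h)|$, then for every $\lambda$*

$$m_0(z)\Big(\inf_{B(z,h)}u^{1/s}-\inf_{B(z,2h)}u^{1/s}\Big)^s\le e^{Ch^2}\int_E\|\nabla\log u\|^2m\,dx.$$

**Proof** Let $a$ and $b$ be the minima of $u$ on $B(z,h)$ and $B(z,2h)$, and let $b$ be attained at $y$. The left side is at most $m_0(z)a(1-b/a)^s$, and $m\ge a\,m_0(z)e^{-Kh}$ on $E$. So it suffices to prove

$$1-b/a\le e^{Ch^2}\eta^{2/s} \tag{2.5}$$

for every $\eta>0$ with $\eta^2\ge2|E|^{-1}\int_E\|\nabla\log u\|^2dx$. We may assume $\eta<1$.

The closed set $E_1=\{x\in B(z,h):\|\nabla\log u\|\le\eta\}$ has measure at least $|E|/2$. By polar coordinates at $y$, some segment of length $T=3h$ ending at $y$ meets $E_1$ in length at least $\vartheta T$, where $\vartheta=\vartheta(p,\theta)>0$. Parametrize this segment by $[0,T]$, with $y$ at $T$. For odd $n$, choose nodes $t_i$ in $E_1$ as in (2.3). Rescale the two priors so that $m(T)=m_0(T)=1$.

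We have $(\log m)''\ge-1$ and $|(\log m)'(t_1)|\le K+1$. Hence

$$\log m(t_1)\le(K+1)T+T^2/2.$$

Convexity of $\log m+t^2/2$ now gives $m\le e^{Ch^2}$ on $[t_1,T]$. Also $e^{-KT}\le m_0\le e^{KT}$ there. In particular $|W(t_i)|\le e^{Ch^2}\eta$.

For $t\in[t_n,T]$ the product in (2.3) lies in $[0,T^n]$. Because it is nonnegative, the lower bound of Lemma 2.2 is all that is needed, and we obtain

$$u'(t)\ge-e^{Ch^2}\big\{\eta A^n+(CT/\sqrt n)^n\big\}.$$

Take $\alpha=2/s$ and the corresponding $\Lambda$. Since $(v/n)^{n/2}\le e^v$ for $v\ge0$,

$$(CT/\sqrt n)^n\le\Lambda^{-n}e^{(C\Lambda T)^2}.$$

Choosing $n$ as in (2.4) gives $u'\ge-e^{Ch^2}\eta^{2/s}$ on $[t_n,T]$. Therefore

$$a/b\le u(t_n)\le1+e^{Ch^2}\eta^{2/s},$$

which implies (2.5). Q.E.D.

Now let $\Gamma\subset R^p$ be a nonempty uniformly discrete set and fix $L>0$. Join distinct $z,z'\in\Gamma$, writing $z\sim z'$, if $\|z-z'\|\le L$. For $s\ge1$ define, summing over ordered pairs,

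$$\mathcal E_s(f)=\sum_{z\sim z'}m_0(z)|f(z)-f(z')|^s.$$

The network $\Gamma$ is *$s$-hyperbolic* if there are $o\in\Gamma$ and $c>0$ such that

$$\mathcal E_s(f)\ge c|f(o)|^s \tag{2.6}$$

for all finitely supported $f$. By considering $(f-\varepsilon)^+$, we see that (2.6) then holds for all $f\ge0$ tending to zero at infinity.

Truncation of $f$ shows that $s$-hyperbolicity persists when $s$ decreases. The supremum of such $s$, taken to be $1$ if there are none, is the *parabolic index* (Yamasaki (1977)). The network is *transient* if it is $2$-hyperbolic, and *recurrent* otherwise. With unit weights, $Z^k$ has index $k$ (Maeda (1977)) and is recurrent for $k\le2$.

**Theorem 2.1** *Let Assumption 2.1 hold and let $D$ be measurable.*

*(i) Suppose $\inf_{z\in\Gamma}|D\cap B(z,L)|>0$. If the parabolic index of $\Gamma$ exceeds $2$, then $\delta_0$ is improvable on $D$.*

*(ii) Suppose $B(z,L)\subset D$ for all $z\in\Gamma$. If $\Gamma$ is transient, then $\delta_0$ is improvable on $D$.*

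*(iii) Suppose $D$ lies within bounded distance of $\Gamma$, and any two vertices $z,z'$ are joined by a path inside $B(z,C\|z-z'\|)$. If $\Gamma$ is recurrent, in particular if its index is less than $2$, then $\delta_0$ is not improvable on $D$.*

**Proof** (i) Take $s>2$ satisfying (2.6), and let $h=\max(L,1)$. For finitely supported $\lambda$ put

$$f(z)=\inf_{B(z,h)}u^{1/s}.$$

Since $m$ has Gaussian decay and $m_0\ge ce^{-K\|x\|}$, the function $f$ tends to zero at infinity. Also $f(o)^s\ge c\lambda\{o\}$.

If $z\sim z'$, then $B(z',h)\subset B(z,2h)$. When $f(z)\ge f(z')$, Lemma 2.3 therefore gives

$$m_0(z)|f(z)-f(z')|^s\le C\int_{D\cap B(z,h)}\|\nabla\log u\|^2m\,dx.$$

Adjacent weights are comparable, the degrees are bounded, and the balls have bounded overlap. Summing gives $\mathcal E_s(f)\le CI(\lambda)$, and so $I(\lambda)\ge c\lambda\{o\}$. Apply Lemma 2.1(a) with $w=c1_{\{o\}}$.

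(ii) Here we use $I(\lambda)=4\int_D\|\nabla\sqrt u\|^2m_0\,dx$. Let $f(z)$ be the average of $\sqrt u$ over $B(z,L)$. Adjacent balls share a ball of radius $L/2$, so Poincaré's inequality gives $\mathcal E_2(f)\le CI(\lambda)$. Conclude as in (i).

(iii) Let $d\lambda=F^2d\lambda_0$, with $F$ bounded and compactly supported. Let $\mu,\tilde\mu$ be independent draws from the posterior under $\lambda_0$. Then $u=E_0[F^2\mid x]$ and

$$\nabla u=\tfrac12E_0\big[(F(\mu)^2-F(\tilde\mu)^2)(\mu-\tilde\mu)\mid x\big].$$

The Cauchy-Schwarz inequality gives

$$I(\lambda)\le Q(F):=\int_DE_0\big[(F(\mu)-F(\tilde\mu))^2\|\mu-\tilde\mu\|^2\mid x\big]m_0(x)\,dx.$$

Let $z(\mu)$ be a vertex nearest to $\mu$. For finitely supported $f$ we estimate $Q(F)$ with $F(\mu)=f(z(\mu))$. Put $T=\|\mu-x\|+\|\tilde\mu-x\|$. For $x\in D$, both $z(\mu)$ and $z(\tilde\mu)$ lie within $2T+C$ of $x$. They are joined by a simple path in $B(x,C(1+T))$, which has at most $C(1+T)^p$ edges. Thus

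$$(F(\mu)-F(\tilde\mu))^2\le C(1+T)^p\sum_{z\sim z'}(f(z)-f(z'))^2\,1\{\|z-x\|\le C(1+T)\}.$$

By (2.1), $T$ has uniformly Gaussian tails. Hence

$$Q(F)\le C\sum_{z\sim z'}(f(z)-f(z'))^2\int e^{-c\|z-x\|^2}m_0(x)\,dx\le C\mathcal E_2(f).$$

This $F$ may have unbounded support. However, for $x\in D$, $F(\mu)\ne0$ forces $T\ge\|x\|/2-C_f$, where $C_f$ depends on $f$. Dominated convergence then gives $Q(F1_{B(0,R)})\to Q(F)$ as $R\to\infty$.

By recurrence there are finitely supported $f_n$ with $f_n(o)=1$ and $\mathcal E_2(f_n)\to0$. By connectedness $f_n\to1$ pointwise. Truncating at sufficiently large radii gives finite priors $\lambda_n$ with $I(\lambda_n)\to0$. On any fixed ball, $\lambda_n\ge\lambda_0/2$ for large $n$. Apply Lemma 2.1(b). Q.E.D.

**Corollary 2.1** *Let $\delta_0=x$.*

*(a) Let $D$ have positive measure, be invariant under a lattice of rank $k$, and lie within bounded distance of the span of the lattice. Then $x$ is improvable on $D$ if and only if $k\ge3$.*

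*(b) If $p\ge3$ and $\inf_x|D\cap B(x,L)|>0$ for some $L$, then $x$ is improvable on $D$.*

**Proof** Take $L$ large, with $\Gamma$ the given lattice in (a) and $\Gamma=Z^p$ in (b). Q.E.D.

The case $k=0$ confirms that a single bounded region is never enough.

## 3. THE CRITICAL INDEX AND THE WIDTH OF THE GAPS

From now on $\delta_0=x$, so that $u=m$. We first show that transience cannot replace the hypothesis of Theorem 2.1(i).

**Lemma 3.1** *Let $D\subset Z^p+[-1/4,1/4]^p$. For large $R$ there is a prior $\lambda_R$, with density comparable to $e^{-\|\mu\|/R}$ uniformly in $R$, such that*

$$I(\lambda_R)\le CR^{-2}e^{-c\sqrt{\log R}}\int_De^{-\|x\|/R}dx.$$

**Proof** Let $F(\mu)=\exp(-\sqrt{1+\|\mu\|^2/R^2})$. Its first and second derivatives are $O(F/R)$ and $O(F/R^2)$, and $F(x+y)\le e^{\|y\|}F(x)$.

Put $k=\lfloor\sqrt{\log R}/(2\pi)\rfloor$, and let $q(t)$ be $\sin^{2k}\pi t$ divided by its mean. The mean is at least $1/(2k+1)$. Hence $q\le(2k+1)2^{-k}$ within distance $1/4$ of the integers. Let $b$ be the trigonometric polynomial of mean zero with $(b*\gamma_1)'=q-1$. The Fourier coefficients of $q$ are bounded by one, so

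$$|b|\le Ce^{2\pi^2k^2}\le C\sqrt R.$$

Give $\lambda_R$ the density

$$F(\mu)+\sum_ib(\mu_i)\partial_iF(\mu)=F(\mu)(1+O(R^{-1/2})).$$

At $\mu=x+y$ this density equals

$$F(x)+\sum_i\partial_iF(x)\{y_i+b(x_i+y_i)\}+O(R^{-3/2}F(x)e^{2\|y\|}).$$

Integrating against $y_j\gamma(y)$ gives

$$\partial_jm(x)=q(x_j)\partial_jF(x)+O(R^{-3/2}F(x)).$$

Since $m$ is comparable to $F$, on $D$ we have $\|\nabla m\|^2/m\le CR^{-2}(k^24^{-k}+R^{-1})F$. Q.E.D.

**Theorem 3.1** *Let $\Gamma=\{z\in Z^3:|z_3|\le\log^2(2+|z_1|)\}$ and $D_r=\bigcup_{z\in\Gamma}B(z,r)$. Then $x$ is improvable on $D_1$ but not on $D_{1/4}$.*

**Proof** By Lyons (1983), the nearest-neighbor network on this wedge is transient, because $\sum_{n\ge2}1/(n\log^2n)<\infty$. So Theorem 2.1(ii) applies to $D_1$. For $D_{1/4}$ the integral in Lemma 3.1 is $O(R^2\log^2R)$. Thus $I(\lambda_R)\to0$, and Lemma 2.1(b) applies. Q.E.D.

At index two, therefore, the network alone does not decide the question.

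Next we let the gaps grow. If $\lambda$ has density $f^2$, with $f$ Lipschitz and compactly supported, then $\nabla m=(2f\nabla f)*\gamma$. The Cauchy-Schwarz inequality gives

$$I(\lambda)\le4\int\|\nabla f(\mu)\|^2P_\mu(x\in D)\,d\mu. \tag{3.1}$$

**Theorem 3.2** *Let $p\ge3$ and $0<\theta<1$.*

*(a) There is $c_1=c_1(p,\theta)>0$ such that $x$ is improvable on every $D$ which fills at least the fraction $\theta$ of $B(y,c_1\sqrt{\log\|y\|})$ for all large $\|y\|$.*

*(b) Let $c_2>\sqrt{8(p-1)}$. If $D$ misses the shell $R\le\|x\|\le R+c_2\sqrt{\log R}$ for arbitrarily large $R$, then $x$ is not improvable on $D$.*

**Proof** (a) Take $s=5/2$ and $h_j=c_1\sqrt{\log j}$. Choose $c_1$ so that the factor $e^{Ch_j^2}$ in Lemma 2.3 is at most $j^{1/4}$. For finitely supported $\lambda$ and a unit vector $v$, put

$$f_j=\inf_{B(jv,h_j)}m^{1/s},\qquad I_j(v)=\int_{D\cap B(jv,h_j)}\frac{\|\nabla m\|^2}{m}dx.$$

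For $j$ beyond a fixed $j_0$ we have $B((j+1)v,h_{j+1})\subset B(jv,2h_j)$. Hence $f_j-f_{j+1}\le(j^{1/4}I_j(v))^{1/s}$. Since $f_j\to0$, summation and Hölder's inequality give

$$c\lambda\{0\}\le f_{j_0}^s\le\Big(\sum_{j\ge j_0}j^{-13/12}\Big)^{3/2}\sum_{j\ge j_0}j^{15/8}I_j(v).$$

Now average over $v$. A point $x$ can lie in $B(jv,h_j)$ for only $O(\sqrt{\log\|x\|})$ values of $j$, all comparable to $\|x\|$. For each of them the probability is $O((h_j/j)^{p-1})$. Since $p-1>15/8$, the average of the right side is at most $CI(\lambda)$. Apply Lemma 2.1(a).

(b) In (3.1), let $f$ fall radially from one to zero across a layer of unit width in the middle of the shell. This layer has volume $O(R^{p-1})$, and on it $P_\mu(x\in D)\le R^{-c_2^2/8+o(1)}$. Apply Lemma 2.1(b). Q.E.D.

## 4. A CLASS OF MINIMAX ESTIMATORS FOR MANIFOLDS WITH BOUNDED RESIDUALS

We now restrict the direction of the change as well as its location.

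**Assumption 4.1** *$\mathcal M$ is a nonempty, closed, embedded real analytic submanifold of $R^p$ without boundary, invariant under a lattice $\mathcal L$ of rank $p$.*

We do not require $\mathcal M$ to be connected. Examples are $Z^p$ and the surface $\cos x_1+\cos x_2+\cos x_3=0$.

The projection $x_{\mathcal M}$ is unique for almost every $x$. Let $\mathcal N$ be the set of pairs $(y,n)$ with $y\in\mathcal M$ and $n\in T_y^\perp(\mathcal M)$. The endpoint map $(y,n)\mapsto y+n$ has Jacobian $\det(I+H(y,n))$, where $H$ is the second fundamental form (Weyl (1939); Lemma 2.1 of Takemura and Kuriki (1998)). By periodicity there is $\rho_0>0$ such that this map is a diffeomorphism on $\|n\|<\rho_0$, and $y$ is then the projection of $y+n$.

Let $N$ be the linear span of all normals of $\mathcal M$, and let $k=\dim N$. The idea is to follow the normal lines beyond the range where they give the projection, until they cross.

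**Lemma 4.1** *If $k=p$, there is a point $x_0=y_i+n_i$, $i=1,\dots,p$, such that $(y_i,n_i)\in\mathcal N$, the $n_i$ are linearly independent, and the endpoint map is nonsingular at each $(y_i,n_i)$.*

**Proof** Let $G(y,n)=n$. Call a point of $\mathcal N$ with $n\ne0$ *generic* if $G$ has constant rank near it, and it is not on the boundary of $G^{-1}(V)$ for any subspace $V$ spanned by lattice vectors. Generic points are dense by Baire's theorem.

Near a generic $(y,n)$ the image of $G$ is a submanifold $S$. Put $Y=(T_nS)^\perp$. At any point of $\mathcal N$, the kernel of $dG$ is identified with $\ker H$, and its range is $(\ker H)^\perp\subset R^p$. Hence the local fiber of $G$ has the constant tangent space $Y$, and contains an open piece of $(y+Y)\times\{n\}$. Since $\mathcal N$ is closed and analytic, it contains this whole affine space.

Let $V$ be the smallest subspace spanned by lattice vectors which contains $n$. Genericity gives $T_nS\subset V$, so $Y+V=R^p$. By Kronecker's theorem the closure of $\mathrm{Span}(n)+\mathcal L$ contains $V$. Therefore the normal lines

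$$\tilde y+\mathrm{Span}(n),\qquad \tilde y\in y+Y+\mathcal L,$$

have dense union in $R^p$. On each such line the Jacobian vanishes at finitely many points.

It follows that, for any open neighborhood of the direction $\pm n$, the nonsingular endpoints of normals with direction in that neighborhood form an open dense set. Choose $p$ independent generic normals, and neighborhoods small enough to preserve independence. The $p$ open dense sets have a common point. Q.E.D.

The next lemma is a standard form of propagation of smallness. It is important that $\alpha$ can be arbitrarily close to one.

**Lemma 4.2** *Given $0<\alpha<1$ and $T\ge\ell>0$, there are $r,C$ with the following property. Let $S$ be a segment of length $T$ and $S_0$ a subsegment of length $\ell$. If $m\le M$ within distance $r$ of $S$, then for every unit vector $v$*

$$\sup_S|\partial_vm|\le CM^{1-\alpha}\Big(\int_{S_0}|\partial_vm|\Big)^\alpha.$$

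**Proof** Take $\vartheta=\ell/(2T)$, the corresponding $A$ and $\Lambda$ of (2.4), and $r=\Lambda T+1$. The function $m$ is entire, with $|m(x+iy)|\le e^{\|y\|^2/2}m(x)$. By Cauchy's estimates, the restriction $\psi$ of $\partial_vm$ to $S$ satisfies

$$|\psi^{(n)}|\le CM\,n!\,(\Lambda T)^{-n},\qquad n\ge0.$$

Let $\eta=M^{-1}\int_{S_0}|\psi|$. The cases $\eta=0$ and $\eta\ge1$ are immediate. Otherwise, $|\psi|\le2M\eta/\ell$ on at least half of $S_0$. So (2.3) gives $|\psi|\le CM(\eta A^n+\Lambda^{-n})$, and (2.4) finishes the proof. Q.E.D.

**Theorem 4.1** *Let Assumption 4.1 hold and let $0<\rho\le\infty$. Consider estimators (1.2) with $\phi$ real valued, measurable, and zero when $\|x-x_{\mathcal M}\|\ge\rho$. Some such estimator dominates $x$ if and only if $k\ge3$. In that case, for each $s>2$ it can be chosen so that, for some $c>0$,*

$$R(\mu,\hat\mu)\le p-c(1+\|\mu\|)^{-s}\quad\text{for all }\mu. \tag{4.1}$$

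**Proof** Let $\Pi(x)$ project onto the span of $x-x_{\mathcal M}$ when $0<\|x-x_{\mathcal M}\|<\rho$, and let $\Pi(x)=0$ otherwise.

Suppose $k\le2$. There are compactly supported Lipschitz functions $f_n$ on $N$, equal to one on the unit ball, with $\int_N\|\nabla f_n\|^2\to0$. Let $\lambda_n$ have density $f_n^2$ on $N$. The range of $\Pi$ lies in $N$, so the argument for (3.1) gives $I(\lambda_n)\le4\int_N\|\nabla f_n\|^2$. Lemma 2.1(b) excludes domination.

Suppose $k\ge3$. Vectors in $N^\perp$ are everywhere tangent to the closed manifold $\mathcal M$, so $\mathcal M=(\mathcal M\cap N)\times N^\perp$. The first factor satisfies Assumption 4.1 in $N$, since the projection of $\mathcal L$ contains a basis of $N$. We may therefore assume $k=p$. We may also assume $2<s<3$. Put $\alpha=\sqrt{2/s}$, and let $\lambda$ be finitely supported.

By Lemma 4.1, on a small ball $B_0$ around $x_0$ we can write

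$$x=y_i(x)+r_i(x)e_i(x),\qquad i=1,\dots,p.$$

Here $r_i>0$, the $e_i(x)$ are uniformly independent unit normals at $y_i(x)$, and $x\mapsto(y_i,r_ie_i)$ is a local diffeomorphism into $\mathcal N$.

Fix $0<\ell<\min(\rho,\rho_0)/2$. At the points $y_i(x)+te_i(x)$ with $\ell\le t\le2\ell$, the range of $\Pi$ is spanned by $e_i(x)$. Let $M$ be the maximum of $m$ on a sufficiently large fixed ball $B_1$. Lemma 4.2, applied along the normal line, gives

$$|e_i(x)'\nabla m(x)|\le CM^{1-\alpha}\Big(\int_\ell^{2\ell}\|\Pi\nabla m\|(y_i(x)+te_i(x))\,dt\Big)^\alpha.$$

The map $(x,t)\mapsto y_i(x)+te_i(x)$ is a submersion near the compact set $B_0\times[\ell,2\ell]$. It therefore carries Lebesgue measure on this set to a measure with bounded density. Summing over $i$, integrating, and using Jensen's inequality, we get

$$\int_{B_0}\|\nabla m\|\le CM^{1-\alpha}\Big(\int_{B_1}\|\Pi\nabla m\|\Big)^\alpha. \tag{4.2}$$

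Fix a bounded fundamental cell of $\mathcal L$ at distance at least one from $B_0$, enlarging $B_1$ if necessary. Let $x$ be in this cell. By polar coordinates at $x$, some line through $x$ contains a segment $S_0\subset B_0$ of fixed length with $\int_{S_0}\|\nabla m\|\le C\int_{B_0}\|\nabla m\|$. Apply Lemma 4.2 again, then (4.2), and then the Cauchy-Schwarz inequality:

$$\|\nabla m(x)\|\le CM^{1-\alpha^2}\Big(\int_{B_1}\|\Pi\nabla m\|\Big)^{\alpha^2}\le CM^{1-1/s}\Big(\int_{B_1}\frac{\|\Pi\nabla m\|^2}{m}\Big)^{1/s}.$$

By periodicity there is consequently a fixed $r$ such that, for all $x\in R^p$,

$$\|\nabla m(x)\|\le CM(x)^{1-1/s}J(x)^{1/s}, \tag{4.3}$$

where

$$M(x)=\sup_{B(x,r)}m,\qquad J(x)=\int_{B(x,r)}\frac{\|\Pi\nabla m\|^2}{m}.$$

Let $\omega(x)=(1+\|x\|^2)^{1/2}$. Then $\mathrm{div}(x\omega^{-s})\ge(p-s)\omega^{-s}$. Integration by parts, (4.3) and Hölder's inequality give

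$$(p-s)\int m\,\omega^{-s}\le\int\|\nabla m\|\,\omega^{1-s}\le C\Big(\int M\omega^{-s}\Big)^{1-1/s}\Big(\int J\Big)^{1/s}.$$

Now $\int J=CI(\lambda)$. Moreover $m\le M\le\lambda*\tilde\gamma$, where $\tilde\gamma(x)=\sup_{B(x,r)}\gamma$ has Gaussian decay. Hence $\int m\omega^{-s}$ and $\int M\omega^{-s}$ are both comparable to $\int\omega^{-s}d\lambda$. We conclude that

$$\int\omega^{-s}d\lambda\le CI(\lambda).$$

Lemma 2.1(a) yields (4.1). Q.E.D.

**Remark 4.1** For $\rho<\rho_0$, none of these dominating estimators satisfies (1.1), even weakly. To see this, test (1.1) against a nonnegative function which equals $\psi(x_{\mathcal M})$ on the tube, with $\psi$ compactly supported. Its gradient is orthogonal to $g$, which forces $g=0$. Also, $s=2$ is not possible in (4.1) in general. For $\mathcal M=Z^p$ and $\rho\le1/4$ it would give $I(\lambda_R)\ge cR^{p-2}$, contrary to Lemma 3.1.

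Finally we show that negative values of $\phi$ cannot be excluded from Theorem 4.1.

**Theorem 4.2** *For $\mathcal M=Z^p$, no estimator (1.2) with $\phi$ of constant sign dominates $x$.*

**Proof** Let $F(t)=F_0(t/R)$, where $R\ge1$ and

$$F_0(t)=\frac{\cosh1-\cos t}{1+t^2}.$$

Then $F$ is comparable to $(1+t^2/R^2)^{-1}$ and $|F'|\le CF/R$. By the Paley-Wiener theorem its Fourier transform is supported in $[-1,1]$. Thus

$$v=\varepsilon F\sin2\pi t-F'\cos4\pi t$$

has Fourier transform supported in $5\le|\xi|\le14$.

Take real Schwartz functions $\kappa_1,\kappa_2$ whose Fourier transforms equal $e^{\xi^2/2}$ and $e^{\xi^2/2}/(i\xi)$ on these two sets, respectively. Then

$$\kappa_1*F+\kappa_2*v=F\,(1+O(|\varepsilon|+1/R)).$$

For small $\varepsilon\ne0$ and large $R$, this is a positive integrable prior density. Its marginal $m_1$ satisfies

$$m_1'=F'+v=(\varepsilon F+2F'\sin2\pi t)\sin2\pi t.$$

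For large $R$ this has the sign of $\varepsilon\sin2\pi t$. The product prior $\lambda$ therefore satisfies $\varepsilon(x-x_{\mathcal M})'\nabla m\ge0$.

Choose $\varepsilon$ to have the sign of $\phi$, and let $g=-\phi(x)(x-x_{\mathcal M})$. Then $g'\nabla m\le0$. By (2.2),

$$\int\Delta(\mu,g)\,d\lambda\le-\int\|g\|^2m\,dx,$$

which is negative unless $g=0$ almost everywhere. Q.E.D.

## 5. SOME DISCUSSION

The difficulty noted by Takemura and Kuriki has several distinct parts. A single bounded region admits no improvement. On separated bounded pieces the inequality (1.1) admits none either. The risk, however, averages over neighboring pieces, and this permits domination when the pieces are spread through more than two dimensions in the sense of Theorem 2.1.

Our estimators come from a separation argument. We have given no closed form, and the constant in (4.1) may be very small. The results concern the existence of minimax estimators rather than their practical performance.

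Two questions remain open. The first is an explicit criterion at parabolic index exactly two, which by Theorem 3.1 must involve the local shape of the region. The second is an analogue of Theorem 4.1 for cones, including the matrices of reduced rank. Our proof needs independent normals to cross within bounded distance of every point. For a cone the crossings occur on a scale that grows with $\|x\|$, so a further argument would be required.
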